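\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}

\begin{document}
\title{Stable Reduced-Rank VAR Identification at Any Lag Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reduced-rank vector autoregression (VAR) fitted by least squares can be unstable. For lag order one, Rong and Solo gave a closed-form stable estimator that is asymptotically equivalent to reduced-rank least squares. We give a closed-form stable estimator for every lag order $p$, with a finite-sample guarantee. It is defined with probability one when the $n$-vector data have a joint density and the sample size is at least $n(p+1)$. Accuracy is measured by the steady-state excess one-step prediction error. For $p=1$ the estimator is never worse than reduced-rank least squares, whereas the Rong--Solo estimator can be worse by an arbitrarily large factor. For $p\ge2$ the root of the error grows by a factor of at most $1+(2+\log p)\beta$, where $\beta$ is the gain of one block of the fitted model. These bounds need no stability margin and no correct specification. The dependence on $\beta$ is sharp: for $p\ge2$, ranks $2\le m<n$ and identity noise covariance, the best factor achievable by a stabilization rule that keeps the lag order and the rank bound lies between $\max(1,\beta/6)$ and $1+3\beta$.
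\end{abstract}

\section{Introduction}

A VAR of dimension $n$ and lag order $p$ has $n^2p$ coefficients. A standard way to reduce this number is to restrict the rank of the $n\times np$ coefficient matrix \cite{VRW86,Rein98}. The resulting reduced-rank least squares (RLS) estimator has a closed form. But it can be unstable, and an unstable model is of little use for simulation or long-range forecasting.

Rong and Solo \cite{RS24} solved this problem for $p=1$. Their Theorem 4B gives the reduced-rank minimizer of a forwards-backwards (FB) criterion in closed form and shows that it is stable. Their Theorem 5E shows that it is asymptotically equivalent to RLS. Two questions remain. The first is the lag order. Passing to companion form does not reduce $p\ge2$ to $p=1$, because the companion matrix has rank at least $n(p-1)$ whatever the rank of the coefficient matrix. The second is accuracy in finite samples. For a fixed stable system of the fitted rank, RLS is itself stable in all large samples. So a limit theorem says little about the samples in which stabilization is needed.

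The closest earlier work on accuracy uses linear quadratic regulators (LQR). Tanaka and Katayama \cite{Tana05} stabilize an estimate by adding an LQR gain. Jongeneel and Kuhn \cite{JK21} show that such a gain can preserve the null space of a transition matrix. Jongeneel et al.\ \cite{Jong23} interpret the method as an information projection and give a finite-sample operator norm bound for the full-rank VAR(1). Their bound exceeds that of least squares by a factor which grows with $n$ and diverges as the true poles approach the unit circle.

Among other approaches, Alquier et al.\ \cite{ABDG} bound the prediction error of a low-rank VAR(1) under a norm constraint on the transition matrix. Roy and McElroy \cite{RM21} parameterize the stable VAR($p$) models whose last coefficient has reduced rank, and fit them by iterative maximum likelihood. We know of no earlier stable reduced-rank VAR($p$) estimator with a finite-sample comparison to RLS.

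We build on two classical facts. Reflecting an unstable root of a prediction error filter in the unit circle lowers the output variance; this is a standard route to the minimum phase property, see e.g.\ \cite{PK83}. Also, an exact least squares fit to a system driven by a white input is stable \cite{MR76}. A reduced-rank VAR declares certain combinations of the series to be white, and these act as inputs to the others. The difficulty for $p\ge2$ is that the combinations are estimated, so they are not in fact white, and that ordinary reflection can raise the rank. We reflect inside the fitted column space, bound the effect of the non-white input, and show that no other rule can avoid this effect.

Section 2 sets up the model and the prediction error. We then give:
\begin{enumerate}
\item[(i)] in Section 3, the reflection formula and its effect on the prediction error when the rank is unrestricted,
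\item[(ii)] in Section 4, our main results: a stable reduced-rank VAR($p$) estimator, its error bound, and a lower bound of the same order in $\beta$,
\item[(iii)] in Section 5, the finite-sample and asymptotic consequences.
\end{enumerate}
Section 6 compares the estimator with FB in analytic examples, and Section 7 concludes. The longer proofs are in the appendix.

Throughout, $\Vert\cdot\Vert$ is the Euclidean or Frobenius norm and $\Vert\cdot\Vert_2$ is the spectral norm. For a matrix function, $\Vert G\Vert_\infty=\max_{|z|=1}\Vert G(z)\Vert_2$. A prime denotes transpose and a star conjugate transpose. The $e_i$ are the standard basis vectors, and w.p.1 abbreviates `with probability one'.

\section{VAR($p$) and the Prediction Error}

The VAR($p$) model is
\begin{equation}\label{var}
y_t=\Phi x_{t-1}+w_t,\qquad \Phi=[F_1\ \cdots\ F_p],\qquad x_t=(y_t',\dots,y_{t-p+1}')',
\end{equation}
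where $y_t$ is a real $n$-vector and $w_t$ is white noise. Its rank is $\rank(\Phi)$. Its polynomial and companion matrix are
\[
A(z)=I-\sum_{j=1}^pF_jz^j,\qquad C=Z+E_1\Phi,
\]
where $E_1=[I\ 0\ \cdots\ 0]'$ and $Z$ is the nilpotent block down-shift. The poles of $\Phi$ are the eigenvalues of $C$, and $\det A(z)=\det(I-zC)$. We call $\Phi$ stable if all its poles have modulus less than $1$. With $X(z)=[I\ zI\ \cdots\ z^{p-1}I]'$ we have
\begin{equation}\label{comp}
(I-zC)X(z)=E_1A(z).
\end{equation}

Now let $y_t$ be any zero-mean wide-sense stationary process, not necessarily a VAR. Let $\mathcal P_{t-1}$ be the componentwise orthogonal projection on the closed linear span of the entries of $y_s$, $s<t$. The innovation is $w_t=y_t-\mathcal P_{t-1}y_t$, with covariance $Q$. For a fixed $\Phi$ write
\[
y_t-\Phi x_{t-1}=w_t+\eta_t,\qquad \eta_t=\mathcal P_{t-1}y_t-\Phi x_{t-1}.
\]
The two terms are orthogonal, and we define the {\it excess prediction error}
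\[
L(\Phi)=\E\Vert y_t-\Phi x_{t-1}\Vert^2-\trace Q=\E\Vert\eta_t\Vert^2 .
\]
If $y_t$ is a stable VAR($p$) with coefficient $\Phi_0$ and $\Pi=\E[x_tx_t']$, then
\[
L(\Phi)=\trace\{(\Phi-\Phi_0)\Pi(\Phi-\Phi_0)'\}.
\]
For an estimator $\hat\Phi$, $L(\hat\Phi)$ means this function evaluated at $\hat\Phi$. It is the excess error on a fresh stationary record.

Our upper bounds all come from the following comparison.

\medskip
{\bf Theorem 1.} Let $\Phi,\tilde\Phi$ have polynomials $A,\tilde A$. Suppose that $\tilde A=GA$ on $|z|=1$, where $G(z)=\sum_{i\in\mathbb Z}G_iz^{-i}$ has real, absolutely summable coefficients. Then for every stationary process
\[
L(\tilde\Phi)^{\frac12}\le\Vert G\Vert_\infty L(\Phi)^{\frac12}
+\Big(\lambda_{\max}(Q)\sum_{i<0}\Vert G_i\Vert^2\Big)^{\frac12}.
\]
The last term vanishes if $G$ is {\it anticausal}, i.e.\ $G_i=0$ for $i<0$.

{\it Proof}. The identity $\tilde A=GA$ gives $y_t-\tilde\Phi x_{t-1}=\sum_iG_i(\eta_{t+i}+w_{t+i})$. The projection $\mathcal P_{t-1}$ annihilates $w_{t+i}$ for $i\ge0$ and fixes it for $i<0$. So
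\[
\tilde\eta_t=\mathcal P_{t-1}\sum_iG_i\eta_{t+i}+\sum_{i<0}G_iw_{t+i}.
\]
The process $\eta_t$ is stationary, so its spectral representation gives $\E\Vert\sum_iG_i\eta_{t+i}\Vert^2\le\Vert G\Vert_\infty^2\E\Vert\eta_t\Vert^2$. Projection does not increase the mean square. The second sum has mean square $\sum_{i<0}\trace(G_iQG_i')$, and the triangle inequality finishes the proof.\hfill$\square$

\section{Stable Estimators for Full-Rank VAR($p$)}

We first review pole reflection by minimum energy state feedback. This is a standard limiting case of the LQR construction used in \cite{Tana05,JK21,Jong23}. We prove the facts we need, allowing the feedback to be confined to a subspace.

Let $\Phi$ have no pole on the unit circle, and let $\mu_1,\dots,\mu_k$ be its poles outside the circle, with multiplicity. An ordered real Schur decomposition gives a $k\times np$ matrix $\Xi$ of full row rank and a $k\times k$ matrix $\Lambda$ with eigenvalues $\mu_1,\dots,\mu_k$ such that
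\[
\Xi C=\Lambda\Xi .
\]
Let $J$ have orthonormal columns and satisfy $JJ'\Phi=\Phi$. Put $H=\Xi E_1J$, and let $M=\sum_{j\ge1}\Lambda^{-j}HH'(\Lambda')^{-j}$, which solves the Lyapunov equation
\begin{equation}\label{lyap}
\Lambda M\Lambda'-M=HH'.
\end{equation}
The {\it reflection of $\Phi$ along $J$} is
\begin{equation}\label{refl}
\Phi^J=\Phi-JK\Xi,\qquad K=H'(\Lambda')^{-1}M^{-1}.
\end{equation}
When $k=0$ we set $\Phi^J=\Phi$. The error bounds below are then trivial, so in their proofs we take $k\ge1$.

\medskip
{\bf Lemma 3A.} $M$ is positive definite and, with $\Omega=I+H'M^{-1}H$:
\begin{enumerate}
\item[(i)] $\Phi^J$ is stable. Its poles are those of $\Phi$ with each $\mu_i$ replaced by $1/\mu_i$.
\item[(ii)] The polynomial of $\Phi^J$ is $GA$, where $G(z)=I+JK(z^{-1}I-\Lambda)^{-1}\Xi E_1$ is anticausal.
\item[(iii)] $U=J'GJ$ obeys $U^*\Omega U=I$ on $|z|=1$, so $\Vert U\Vert_\infty\le1$. Its constant Fourier coefficient is $\Omega^{-1}$.
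\item[(iv)] $\det\Omega=\prod_i|\mu_i|^2$ and $\trace(\Omega-I)\ge\sum_i(|\mu_i|^2-1)$.
\end{enumerate}

{\it Proof}. See the appendix.

\medskip
With no rank restriction we can take $J=I$. This gives the matrix form of the classical root reflection argument.

\medskip
{\bf Theorem 3B.} Let $\Phi$ have no pole on the unit circle. For every stationary process,
\[
L(\Phi^I)\le L(\Phi)-\lambda_{\min}(Q)\sum_i(|\mu_i|^2-1).
\]

{\it Proof}. Here $G=U$, so the polynomial $\tilde A$ of $\Phi^I$ satisfies $A^*A=\tilde A^*\Omega\tilde A$ on the unit circle. Let $\tilde Q\ge Q$ be the covariance of $y_t-\Phi^Ix_{t-1}$. Integrating against the spectral measure of $y_t$ gives $\E\Vert y_t-\Phi x_{t-1}\Vert^2=\trace(\Omega\tilde Q)$. Hence
\[
L(\Phi)-L(\Phi^I)=\trace\{(\Omega-I)\tilde Q\}\ge\lambda_{\min}(Q)\trace(\Omega-I).
\]
Now use Lemma 3A(iv).\hfill$\square$

\medskip
{\it Remarks}.
\begin{enumerate}
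\item[(a)] Comparing coefficients in Lemma 3A(ii), the $j$-th block of $\Phi^J$ is
\begin{equation}\label{coef}
F_j^J=\sum_{i=0}^{p-j}G_iF_{j+i}.
\end{equation}
So reflection keeps every common right null vector of $F_j,\dots,F_p$. In particular, a variable excluded from lag $j$ onwards stays excluded.
\item[(b)] For $p=1$ we get $F^I=\Omega^{-1}F$, which has the rank of $F$, as in \cite{JK21}. For $p\ge2$, (\ref{coef}) mixes different left factors and $\Phi^I$ can have larger rank than $\Phi$.
\end{enumerate}

\section{Stable Reduced Rank VAR($p$) Estimation}

Given data $y_{1-p},\dots,y_T$, define
\[
S_{00}=\frac1T\sum_{t=1}^Tx_{t-1}x_{t-1}',\qquad
S_{10}=S_{01}'=\frac1T\sum_{t=1}^Ty_tx_{t-1}',\qquad
S_{11}=\frac1T\sum_{t=1}^Ty_ty_t',
\]
and $\hat\Phi_{LS}=S_{10}S_{00}^{-1}$.

\medskip
{\bf Theorem 4A. Reduced Rank Least Squares.} \cite{VRW86,Rein98}. Let $S_{00},S_{11}$ be nonsingular. The criterion $\sum_t\Vert S_{11}^{-\frac12}(y_t-\Phi x_{t-1})\Vert^2$ is minimized over $\rank(\Phi)\le m$ by
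\[
\hat\Phi_{RLS}=S_{11}^{\frac12}\hat V_m\hat V_m'S_{11}^{-\frac12}\hat\Phi_{LS},
\]
where $\hat V_m$ holds orthonormal eigenvectors for the $m$ largest eigenvalues of $\hat R=S_{11}^{-\frac12}S_{10}S_{00}^{-1}S_{01}S_{11}^{-\frac12}$.

\medskip
To keep the rank when $p\ge2$, we let $J$ be an orthonormal basis of the column space of $\Phi$. Complete it to an orthogonal matrix $[J\ J_\perp]$. In this basis
\begin{equation}\label{block}
A(z)=\begin{bmatrix}a(z)&-b(z)\\0&I\end{bmatrix},\qquad b(z)=\sum_{j=1}^pJ'F_jJ_\perp z^j.
\end{equation}
Thus the model treats $J_\perp'y_t$ as a white input, which enters through $b$. We call
\[
\beta(\Phi)=\Vert b\Vert_\infty\le\sum_{j=1}^p\Vert F_j\Vert_2
\]
the {\it input gain}. It is zero if $\Phi$ has rank $0$ or $n$.

\medskip
{\bf Theorem 4B. Stable Reduced Rank Estimator.} Let $\Phi$ have rank at most $m$ and no pole on the unit circle. Put $\Phi_S=\Phi^I$ if $p=1$. If $p\ge2$, put $\Phi_S=\Phi^J$ with $J$ an orthonormal basis of the column space of $\Phi$. Then:
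\begin{enumerate}
\item[(i)] $\Phi_S$ is stable, has rank at most $m$, and equals $\Phi$ if $\Phi$ is stable.
\item[(ii)] If $p=1$, then for every stationary process
\[
L(\Phi_S)\le L(\Phi)-\lambda_{\min}(Q)\sum_i(|\mu_i|^2-1).
\]
\item[(iii)] If $p\ge2$, then for every stationary process
\[
L(\Phi_S)^{\frac12}\le\big[1+(2+\log p)\beta(\Phi)\big]L(\Phi)^{\frac12}.
\]
\item[(iv)] If $p\ge2$, the variant $\Phi_S^\flat$ with blocks $F_j^JJJ'+F_j(I-JJ')$ also satisfies (i). For every stationary process with $Q>0$ and $\kappa=\lambda_{\max}(Q)/\lambda_{\min}(Q)$,
\[
L(\Phi_S^\flat)^{\frac12}\le\big[1+(2+\sqrt\kappa)\beta(\Phi)\big]L(\Phi)^{\frac12}.
\]
\end{enumerate}

{\it Proof}. See the appendix.

\medskip
Our estimator $\hat\Phi_S$ is the result of applying Theorem 4B to $\Phi=\hat\Phi_{RLS}$.

\medskip
{\it Remarks}.
\begin{enumerate}
\item[(c)] $\hat\Phi_S$ needs one Schur decomposition and one linear equation (\ref{lyap}) beyond RLS. The extra cost is $O(n^3p^3)$, and there are no tuning parameters.
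\item[(d)] The factor in (iii) can be computed from the fitted model. It involves neither the dimension nor the poles of the true system.
\item[(e)] For a prediction error weighted by $W>0$, apply the theorem to $W^{\frac12}y_t$. The theorem is deterministic, so $W$ may depend on the data, e.g.\ $W=S_{11}^{-1}$. For the same reason $\Phi$ may be any other low-rank estimate with no pole on the unit circle.
\item[(f)] For $p=1$ the construction is essentially that of \cite{Tana05,JK21,Jong23} applied to RLS, and (ii) is immediate from Theorem 3B. The main new content is (iii), (iv) and the next theorem.
\end{enumerate}

One might hope that a better rule would give the factor $1$ for $p\ge2$ as well. This is impossible, even if the rule may change the column space and the true system satisfies the rank constraint.

\medskip
{\bf Theorem 4C. Lower Bound.} Let $p\ge2$, $2\le m<n$ and $0<c<\beta/6$. There is an $n\times np$ matrix $\Phi$ of rank $m$, with no pole on the unit circle and with $\beta(\Phi)\le\beta$, which has the following property. For every stable $n\times np$ matrix $\Psi$ of rank at most $m$, there is a stable VAR(1) process of rank $2$ with $Q=I$ for which
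\[
L(\Psi)^{\frac12}>c\,L(\Phi)^{\frac12}.
\]

{\it Proof}. See the appendix.

\medskip
To combine the bounds, consider all $\Phi$ of rank at most $m$ with no pole on the unit circle and $\beta(\Phi)\le\beta$. Let $c_*(\beta)$ be the infimum of the $c$ for which each such $\Phi$ has a stable replacement $\Psi$, of lag order $p$ and rank at most $m$, with $L(\Psi)\le c^2L(\Phi)$ for all stationary processes with $Q=I$.

\medskip
{\bf Corollary 4D.} Let $2\le m<n$. If $p=1$ then $c_*(\beta)=1$. If $p\ge2$ then
\[
\max(1,\beta/6)\le c_*(\beta)\le1+3\beta .
\]

{\it Proof}. Take $\Phi=0$. When $y_t$ is white noise, $L(\Phi)=0$ and $L(\Psi)=\Vert\Psi\Vert^2$, which forces $\Psi=0$. So $c_*\ge1$. The rest is Theorem 4B(ii),(iv) and Theorem 4C.\hfill$\square$

\section{Finite-Sample and Asymptotic Analysis}

To apply Theorem 4B to RLS we must exclude poles on the unit circle. This needs only the first of the following assumptions.

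\medskip
{\bf Assumption A1}. The data $y_{1-p},\dots,y_T$ have a joint density, and $T\ge n(p+1)$.

{\bf Assumption A2}. The data obey (\ref{var}) with a stable coefficient $\Phi_0$ of rank $m$. The $w_t$ are iid with zero mean and finite covariance $Q>0$.

\medskip
{\bf Theorem 5A.} Under A1 the following holds w.p.1, simultaneously for $m=1,\dots,n$. The estimator $\hat\Phi_{RLS}$ is uniquely defined and has no pole on the unit circle. Hence $\hat\Phi_S$ is stable, has rank at most $m$, and for every stationary process
\[
L(\hat\Phi_S)\le
\begin{cases}
L(\hat\Phi_{RLS}),&p=1,\\
\big[1+(2+\log p)\beta(\hat\Phi_{RLS})\big]^2L(\hat\Phi_{RLS}),&p\ge2.
\end{cases}
\]

{\it Proof}. The first claim is proved in the appendix. The rest is Theorem 4B.\hfill$\square$

\medskip
{\bf Theorem 5B.} Under A2, w.p.1, $\hat\Phi_S=\hat\Phi_{RLS}$ for all large $T$, and $\hat\Phi_S\to\Phi_0$.

{\it Proof}. The effect of the initial state decays geometrically. So the ergodic theorem gives, w.p.1, $S_{00}\to\Pi>0$, $S_{10}\to\Phi_0\Pi$ and $S_{11}\to\Pi_y=E_1'\Pi E_1$. Thus $\hat R\to\Pi_y^{-\frac12}\Phi_0\Pi\Phi_0'\Pi_y^{-\frac12}$, which has rank $m$. Its $m$-th and $(m+1)$-th eigenvalues differ when $m<n$, so $\hat V_m\hat V_m'$ converges to the projector on the column space of $\Pi_y^{-\frac12}\Phi_0$. Hence $\hat\Phi_{RLS}\to\Phi_0$. The stable models form an open set, so $\hat\Phi_{RLS}$ is eventually stable, and Theorem 4B(i) applies.\hfill$\square$

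\medskip
{\it Remarks}.
\begin{enumerate}
\item[(g)] Theorem 5A covers all ranks at once, so it remains true when $m$ is selected from the data.
\item[(h)] For $p=1$, under A1, any bound on $L(\hat\Phi_{RLS})$ in probability or in mean holds unchanged for $\hat\Phi_S$. If $Q>0$, then $\hat\Phi_S$ is strictly better whenever RLS is unstable.
\item[(i)] By Theorem 5B, $\hat\Phi_S$ shares every limit law that RLS has under A2. For $p=1$ this includes the central limit theorem and the efficiency obtained for FB in \cite[Theorem 5E]{RS24}. The equivalence in Theorem 5B needs neither fourth moments nor distinct eigenvalues.
\end{enumerate}

\section{Examples}

The comparisons in this section are analytic.

\subsection{Comparison with the FB Estimator}

For $p=1$ the estimator of \cite[Theorem 4B]{RS24} is
\[
\hat F_{FB}=2S_{11}^{\frac12}\hat P S_{11}^{-\frac12}S_{10}(S_{00}+S_{11})^{-1},
\]
where $\hat P$ projects on the top $m$ eigenvectors of $S_{11}^{-\frac12}S_{10}(S_{00}+S_{11})^{-1}S_{01}S_{11}^{-\frac12}$. The proof of that theorem shows $\Vert S_{11}^{-\frac12}\hat F_{FB}S_{11}^{\frac12}\Vert_2\le1$, that is,
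\begin{equation}\label{fb}
\hat F_{FB}S_{11}\hat F_{FB}'\le S_{11}.
\end{equation}
The true matrix need not satisfy (\ref{fb}). This can be costly even when all the true poles are zero.

\medskip
{\bf Theorem 6A.} Let $n=2$, $m=p=1$, and fix $T\ge4$. Let $w_t=(h_t,g_t)'$ be iid $N(0,I)$, and let $y_t$ be the stationary VAR(1) with matrix $F=\theta e_1e_2'$. Let $\theta\to\infty$ through the integers with the noise held fixed. Then w.p.1
\[
\limsup L(\hat\Phi_S)\le\limsup L(\hat\Phi_{RLS})<\infty,
\]
while with probability at least $\frac12$, $\liminf\theta^{-2}L(\hat F_{FB})>0$.

{\it Proof}. See the appendix.

\subsection{Comparison with Shrinkage}

Another way to keep the rank is to multiply an unstable estimate by a scalar $r\in(0,1)$. This has no guarantee like Theorem 4B. Let the true matrix be $\diag(0,s)$ with $0<s<1$ and $Q=I$, and let the estimate be $F=\diag(2,s)$. Then $L(F)=4$. Stability of $rF$ needs $r<\frac12$, so $L(rF)\ge s^2/[4(1-s^2)]$, which is unbounded as $s\to1$. Reflection gives $\diag(\frac12,s)$, with $L=\frac14$.

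\section{Conclusions}

We gave a closed-form stable estimator for the reduced-rank VAR of any lag order. Under A1 its excess prediction error is bounded, sample by sample, in terms of that of RLS, and under A2 the two estimators eventually coincide. At lag one, stability costs nothing in this error. At higher lags, for $2\le m<n$ and $Q=I$, the worst-case cost in root error is a factor of order $1+\beta$.

Our bounds concern steady-state prediction, and the lower bound concerns guarantees that hold for all processes at once. We leave open whether the factor $\log p$ in Theorem 4B(iii) can be removed with no condition on $Q$.

\section{Appendix: Proofs}

{\bf Proof of Lemma 3A.}\\
If $M$ is singular then $(\Lambda,H)$ is not controllable. So there is $\zeta\ne0$ with $\zeta^*\Lambda=\mu\zeta^*$, $|\mu|>1$, and $\zeta^*H=0$. The row vector $\xi=\zeta^*\Xi$ is nonzero, and $\xi E_1\Phi=\zeta^*HJ'\Phi=0$. Hence $\xi Z=\xi C=\mu\xi$, which is impossible since $Z$ is nilpotent. So $M>0$.

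(i) By (\ref{lyap}),
\begin{equation}\label{HK}
\Lambda-HK=M(\Lambda')^{-1}M^{-1}.
\end{equation}
The companion matrix of $\Phi^J$ is $\tilde C=C-E_1JK\Xi$. It agrees with $C$ on the invariant subspace $\ker\Xi$, which carries the stable poles of $\Phi$. Also $\Xi\tilde C=(\Lambda-HK)\Xi$. So by (\ref{HK}) the remaining poles are the $1/\mu_i$.

(ii) Multiplying (\ref{comp}) by $\Xi$ gives $(I-z\Lambda)\Xi X(z)=\Xi E_1A(z)$. So the polynomial of $\Phi^J$ is
\[
A(z)+zJK\Xi X(z)=G(z)A(z).
\]
On $|z|=1$ we have $(z^{-1}I-\Lambda)^{-1}=-\sum_{i\ge0}z^{-i}\Lambda^{-i-1}$. So $G$ is anticausal, with geometrically decaying coefficients.

(iii) From (\ref{HK}),
\[
\Omega K=K+H'M^{-1}HK=H'M^{-1}\Lambda,\qquad
K'\Omega K=(HK)'M^{-1}\Lambda=\Lambda'M^{-1}\Lambda-M^{-1}.
\]
These two identities show that for all complex vectors $s,v$,
\[
(\Lambda s+Hv)^*M^{-1}(\Lambda s+Hv)+v^*v=s^*M^{-1}s+(v+Ks)^*\Omega(v+Ks).
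\]
Take $|z|=1$ and $s=(z^{-1}I-\Lambda)^{-1}Hv$. Then $\Lambda s+Hv=z^{-1}s$ and $v+Ks=U(z)v$. The first terms on the two sides cancel, leaving $U^*\Omega U=I$. Since $\Omega\ge I$, $\Vert U\Vert_\infty\le1$. The constant coefficient of $U$ is $I-K\Lambda^{-1}H$, and $\Omega(I-K\Lambda^{-1}H)=\Omega-H'M^{-1}H=I$.

(iv) By (\ref{lyap}), $\det\Omega=\det(I+M^{-1}HH')=\det(M^{-1}\Lambda M\Lambda')=(\det\Lambda)^2$. Similarly $\trace(\Omega-I)=\Vert M^{-\frac12}\Lambda M^{\frac12}\Vert^2-k$. The squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues.\hfill$\square$

\medskip
{\bf Proof of Theorem 4B.}\\
(i) Stability is Lemma 3A(i). For $p=1$ the rank is kept by Remark (b). For $p\ge2$, (\ref{refl}) gives $\Phi_S=J(J'\Phi-K\Xi)$, and $J$ has at most $m$ columns.

(ii) This is Theorem 3B.

(iii) Write $\beta=\beta(\Phi)$ and use the basis $[J\ J_\perp]$. Since $J_\perp'G=J_\perp'$, Lemma 3A(ii) and (\ref{block}) give
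\[
G=\begin{bmatrix}U&V\\0&I\end{bmatrix},\qquad
GA=\begin{bmatrix}Ua&-\tilde b\\0&I\end{bmatrix},\qquad Ub=V+\tilde b .
\]
Now $V$ is anticausal, so it contains only the powers $z^j$ with $j\le0$. And $GA$ is a VAR($p$) polynomial, so $\tilde b$ contains only the powers $z,\dots,z^p$. Therefore $\tilde b$ is exactly the part of the Fourier series of $Ub$ with powers $1,\dots,p$:
\[
\tilde b(e^{\imath\omega})=\frac1{2\pi}\int_{-\pi}^{\pi}(Ub)(e^{\imath(\omega-\phi)})\sum_{j=1}^pe^{\imath j\phi}\,d\phi .
\]
The sum has modulus at most $\min(p,\pi/|\phi|)$, and $\Vert Ub\Vert_\infty\le\beta$ by Lemma 3A(iii). Hence
\[
\Vert\tilde b\Vert_\infty\le\frac\beta\pi\int_0^\pi\min(p,\pi/\phi)\,d\phi=(1+\log p)\beta,
\]
and so $\Vert V\Vert_\infty\le(2+\log p)\beta$. The block diagonal part of $G$ has norm at most $1$. Thus $\Vert G\Vert_\infty\le1+(2+\log p)\beta$, and Theorem 1 gives the result.

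(iv) The columns of $\Phi_S^\flat$ lie in the range of $J$, so its rank is at most $m$. Its polynomial is
\[
\begin{bmatrix}Ua&-b\\0&I\end{bmatrix}=G^\flat A,\qquad
G^\flat=\begin{bmatrix}U&(U-I)b\\0&I\end{bmatrix}.
\]
This has the same determinant as $GA$, so $\Phi_S^\flat$ is stable. Clearly $\Vert G^\flat\Vert_\infty\le1+2\beta$.

Positive powers of $z$ occur in $G^\flat$ only through $(U-I)b$. By Lemma 3A(iii), $UU^*=\Omega^{-1}$ on the circle and $U$ has mean $\Omega^{-1}$. So Parseval's identity gives
\[
\sum_{i<0}\Vert G_i^\flat\Vert^2\le\frac{\beta^2}{2\pi}\int_{-\pi}^\pi\Vert U(e^{\imath\omega})-I\Vert^2d\omega=\beta^2\trace(I-\Omega^{-1}).
\]
Next use $1-1/x\le\log x\le x-1$, Lemma 3A(iv), and Theorem 3B with $L(\Phi^I)\ge0$:
\[
\trace(I-\Omega^{-1})\le\log\det\Omega=\sum_i\log|\mu_i|^2\le\sum_i(|\mu_i|^2-1)\le\frac{L(\Phi)}{\lambda_{\min}(Q)}.
\]
So the last term in Theorem 1 is at most $\beta\sqrt\kappa\,L(\Phi)^{\frac12}$, and the result follows.\hfill$\square$

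\medskip
For the lower bound we first convert an inequality between prediction errors into one between polynomials.

\medskip
{\bf Lemma F.} Let $n\ge2$ and let $\Phi,\Psi$ have polynomials $A,D$. Suppose $L(\Psi)\le c^2L(\Phi)$ for every stable VAR(1) process of rank $2$ with $Q=I$. Then
\[
\Vert D(z)v\Vert\le c\Vert A(z)v\Vert\qquad\mbox{for all }|z|=1,\ v\in\mathbb C^n .
\]

{\it Proof}. By continuity we may assume that $z^2\ne1$ and that $v,\bar v$ are linearly independent. Choose $u$ with $u^*v=1$ and $u^*\bar v=0$. Put $F_0=2\re(z^{-1}vu^*)$. It has rank $2$, and $F_0^l=2\re(z^{-l}vu^*)$ for $l\ge1$. Let $y_t$ be the VAR(1) with matrix $rF_0$, $0<r<1$, and $Q=I$.

For $l>p$, the coefficient of $w_{t-l}$ in $y_t-\Phi x_{t-1}$ is $2r^l\re\{z^{-l}A(z/r)vu^*\}$. Its squared norm is
\[
2r^{2l}\big\{\Vert A(z/r)v\Vert^2\Vert u\Vert^2+\re(z^{-2l}\gamma_r)\big\},
\]
where $\gamma_r$ does not depend on $l$ and stays bounded as $r\to1$. Since $z^2\ne1$, the sum $\sum_{l>p}r^{2l}z^{-2l}$ stays bounded too. So do the terms with $l\le p$. Hence
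\[
(1-r^2)L(\Phi)\to2\Vert u\Vert^2\Vert A(z)v\Vert^2\qquad\mbox{as }r\to1.
\]
The same holds for $\Psi$ and $D$, and the lemma follows.\hfill$\square$

\medskip
{\bf Proof of Theorem 4C.}\\
Let $\alpha(z)=(1-z^{p-1})(1-2z)$ and
\[
A_1(z)=\diag\big(\alpha(z),\,(1-z^p)I_{m-1},\,I_{n-m}\big)-\beta z\,e_1e_n' .
\]
For $\frac12<s<1$ let $\Phi_s$ have polynomial $A_1(sz)$. Its column space is spanned by $e_1,\dots,e_m$, and $\beta(\Phi_s)=s\beta$. Its nonzero poles have modulus $s$ or $2s$, so none is on the unit circle. We show that some $\Phi_s$ has the stated property.

Suppose not. By Lemma F, for each $s$ there is a stable $\Psi_s$ of rank at most $m$ whose polynomial $D_s$ satisfies $\Vert D_s(z)v\Vert\le c\Vert A_1(sz)v\Vert$ on the circle. The $\Psi_s$ are then bounded, so they converge along a sequence $s\to1$. The limit $\Psi$ has rank at most $m$ and all its poles in the closed unit disc. Its polynomial $D$ has degree at most $p$, has $D(0)=I$, and satisfies
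\begin{equation}\label{dom}
\Vert D(z)v\Vert\le c\Vert A_1(z)v\Vert,\qquad|z|=1,\ v\in\mathbb C^n .
\end{equation}

By (\ref{dom}), $D(z)e_1$ vanishes at the $(p-1)$-th roots of unity, and $D(z)e_i$ vanishes at the $p$-th roots of unity for $2\le i\le m$. So for some real vector $g$,
\[
D(z)e_1=(1-z^{p-1})(e_1-zg),\qquad D(z)e_i=(1-z^p)e_i,\quad2\le i\le m .
\]
In particular $D(1)e_i=0$ for $i\le m$, so $e_1,\dots,e_m$ lie in the column space of $\Psi$. By the rank bound they span it. Thus the last $n-m$ rows of $D$ are those of $I$, and
\[
\det D(z)=(1-z^{p-1})(1-g_1z)(1-z^p)^{m-1}.
\]
The poles lie in the closed disc, so $|g_1|\le1$.

Now take $v=\beta z\,e_1+\alpha(z)e_n$. Then $A_1(z)v=\alpha(z)e_n$. The first entry of $D(z)v$ is $(1-z^{p-1})f(z)$, where
\[
f(z)=\beta z(1-g_1z)+(1-2z)D_{1n}(z).
\]
By (\ref{dom}) and continuity, $|f(z)|\le c|1-2z|=c|2-z|$ on the unit circle. The maximum principle applied to $f(z)/(2-z)$ gives $|f(\frac12)|\le\frac32c$. But $f(\frac12)=\frac\beta2(1-\frac{g_1}2)\ge\frac\beta4$. So $c\ge\beta/6$, a contradiction.\hfill$\square$

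\medskip
{\bf Proof of Theorem 5A.}\\
Put $N=\hat\Phi_{LS}S_{01}S_{11}^{-1}=S_{11}^{\frac12}\hat RS_{11}^{-\frac12}$. Let $\lambda_1,\dots,\lambda_n$ be its eigenvalues and $\Delta=\prod_{i<j}(\lambda_i-\lambda_j)^2$. When $\Delta\ne0$, the spectral projectors of $N$ are $P_i=\prod_{j\ne i}(N-\lambda_jI)/(\lambda_i-\lambda_j)$. For $\mathcal I\subset\{1,\dots,n\}$ let $C_{\mathcal I}$ be the companion matrix of $\sum_{i\in\mathcal I}P_i\hat\Phi_{LS}$. The RLS estimator of each rank is one of these sums. Define
\[
\chi=\prod_{\mathcal I}\det(I-C_{\mathcal I}\otimes C_{\mathcal I}).
\]
If the real matrix $C_{\mathcal I}$ has an eigenvalue $\mu$ with $|\mu|=1$, then $\mu\bar\mu=1$ is an eigenvalue of $C_{\mathcal I}\otimes C_{\mathcal I}$, and $\chi=0$.

For large $q$, $\Delta^q\chi$ is a polynomial in the $\lambda_i$ and the entries of $N$ and $\hat\Phi_{LS}$, and it is symmetric in the $\lambda_i$. So it is a polynomial in the entries of $N$ and $\hat\Phi_{LS}$ alone, as is $\Delta$. Hence $\det S_{00}$, $\det S_{11}$, $\Delta$ and $\chi$ are rational functions of the data. A rational function that is not identically zero vanishes only on a Lebesgue null set. By A1 it is enough to find one data set at which all four are nonzero.

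Let $t_i=(i-1)(p+1)+1$. Put $y_{t_i}=e_i$ and $y_{t_i+1}=\epsilon\,i\,e_i$ for $i=1,\dots,n$, and let all other $y_t$ be zero. Since $t_n+p\le T$, both $TS_{00}$ and $TS_{11}$ tend to identity matrices as $\epsilon\to0$. Let $B=\diag(1,\dots,n)$ and let $Z_n$ be the $n\times n$ down-shift. Then $TS_{10}=\epsilon Y$, where
\[
Y=B+Z_nB\quad(p=1),\qquad Y=[B\ 0\ \cdots\ 0\ \ Z_nB]\quad(p\ge2).
\]
So $\hat R/\epsilon^2\to YY'$. For $p=1$, $YY'$ is symmetric tridiagonal with nonzero off-diagonal entries. For $p\ge2$ it is diagonal with entries $i^2+(i-1)^2$. In both cases its eigenvalues are distinct, so $\Delta\ne0$ for small $\epsilon\ne0$. The $P_i$ are orthogonal projectors conjugated by $S_{11}^{\frac12}$, so they stay bounded, while $\hat\Phi_{LS}\to0$. Thus every $C_{\mathcal I}\to Z$ and $\chi\to1$.\hfill$\square$

\medskip
{\bf Proof of Theorem 6A.}\\
Here $y_t=(\theta g_{t-1}+h_t,\,g_t)'$ and $\Pi=\diag(\theta^2+1,1)$. The rescaled data $\bar y_t=\diag(\theta^{-1},1)y_t$ converge to $(g_{t-1},g_t)'$.

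Let $f$ be the first row of $\hat F_{FB}$ and put $\bar f=f\diag(1,\theta^{-1})$. Then $L(\hat F_{FB})\ge\theta^2\Vert\bar f-e_2'\Vert^2$. The $(1,1)$ entry of (\ref{fb}) gives
\[
\sum_{t=1}^T(\bar f\bar y_t)^2\le\sum_{t=1}^T(e_1'\bar y_t)^2 .
\]
If $\bar f\to e_2'$ along a subsequence, this yields $\sum_{t=1}^Tg_t^2\le\sum_{t=0}^{T-1}g_t^2$, i.e.\ $|g_T|\le|g_0|$. So on the event $|g_T|>|g_0|$, which has probability $\frac12$, we have $\liminf\theta^{-2}L(\hat F_{FB})>0$.

Turning to RLS, let $S_w=\frac1T\sum_tw_tw_t'$, which does not depend on $\theta$. The least squares residual covariance is $\hat Q=S_{11}^{\frac12}(I-\hat R)S_{11}^{\frac12}\ge0$, and
\[
S_w=\hat Q+(\hat\Phi_{LS}-F)S_{00}(\hat\Phi_{LS}-F)'.
\]
W.p.1 the $T\times3$ matrix with rows $(g_{t-2},g_{t-1},g_t)$ has full column rank. Then the limiting rescaled data have nonsingular $S_{00},S_{11}$ and nonzero residuals. So $S_{00}\ge\delta\Pi$ for some random $\delta>0$ and all large $\theta$. Also the smaller eigenvalue $\hat\lambda_2$ of $\hat R$, which is unaffected by rescaling, has a limit less than $1$. With $\hat v_2$ its unit eigenvector,
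\[
(\hat\Phi_{RLS}-\hat\Phi_{LS})S_{00}(\hat\Phi_{RLS}-\hat\Phi_{LS})'
=\hat\lambda_2S_{11}^{\frac12}\hat v_2\hat v_2'S_{11}^{\frac12}
\le\frac{\hat\lambda_2}{1-\hat\lambda_2}\hat Q .
\]
The last two displays show that $\Vert(\hat\Phi_{RLS}-F)S_{00}^{\frac12}\Vert$ stays bounded, and hence so does $L(\hat\Phi_{RLS})$. Finally, Theorem 5A gives $L(\hat\Phi_S)\le L(\hat\Phi_{RLS})$ for all integers $\theta$, w.p.1.\hfill$\square$

\end{document}
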